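# The Price of Local Randomness in Replicable Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Karbasi, Velegkas, Yang and Zhou gave two replicable estimators of the optimal $Q$-function of a discounted MDP with $N$ state-action pairs. One gives each output coordinate its own random seed and uses about $N^3$ samples. The other correlates all coordinates and uses about $N^2$. We determine what lies between them.

Suppose that each seed is read by at most $k$ coordinates, while every coordinate may read all the data and any number of seeds. We prove that the sample complexity of $\rho$-replicable $Q$-estimation is
$$\widetilde\Theta\left(\frac{N^3}{k\,(1-\gamma)^3\varepsilon^2\rho^2}\right),$$
even if sampling adapts to the data. The lower bound also holds for policy estimation. For the underlying problem of testing $N$ coins, we characterize the cost of *every* pattern of seed sharing, up to logarithmic factors, by a fractional packing program. Finally, for unrestricted adaptive algorithms we prove the lower bound $\Omega(N^2q(1-q)/(\varepsilon^2\rho^2))$ conjectured by Karbasi et al., without the logarithmic loss of earlier proofs.

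## 1 Introduction

How widely must a random seed be shared among the decisions of an algorithm to make the algorithm replicable at low cost? An algorithm is replicable [ILPS22] if two executions with independent data and the same seed usually return the same answer. In reinforcement learning (RL), the answer is a long vector, such as a table of $Q$-values, and all its entries must agree at once.

Karbasi et al. [KVYZ23] showed that the organization of the randomness matters. Rounding each of $N$ entries with an independent seed, which they call *locally random*, costs about $N^3$ samples. Coupling all entries through one seed costs about $N^2$ samples, but their coupling takes time exponential in $N$. They stated an $N^3$ lower bound for locally random algorithms and conjectured an $N^2$ lower bound in general.

There are many designs between these extremes. One can couple disjoint blocks of $k$ entries, which costs $N^3/k$. One can also let the groups overlap, for example by giving a seed to every pair of entries, or to every $k$-tuple. Then no two decisions need be independent, and one might hope to recover the full saving of a global seed. We show that this is impossible: **among all designs in which each seed reaches at most $k$ outputs, disjoint blocks are optimal.** The statement holds up to a constant factor when the samples are allocated in advance, and up to one logarithm when sampling adapts to the data.

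We work mainly with the multiple coin problem of [KVYZ23], which asks whether each of $N$ coins has bias $q$ or $q-\varepsilon$.

First, we treat fixed sample allocations. We attach a packing number $\Psi(\mathcal E)\in[N^2,N^3]$ to every sharing pattern $\mathcal E$ and show that it governs the sample complexity (Theorems 3.1 and 3.4).

Next, we allow adaptive sampling. The inequality behind our first lower bound proves the conjecture of [KVYZ23] up to an absolute constant (Theorem 4.1). For seeds of limited reach we use a different, topological argument (Theorem 4.2).

Finally, we transfer the bounds to $Q$-functions and policies (Section 5). All our lower bounds assume $\rho\le 1/300$.

**Table 1.** Sample complexity of the multiple coin problem, in units of $q(1-q)/(\varepsilon^2\rho^2)$ and up to absolute constants. The upper bounds assume $\varepsilon\le1-q$.

| Use of seeds | Sampling | Lower bound | Upper bound |
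|---|---|---|---|
| Unrestricted | adaptive | $N^2$ | $N^2$ |
| Locally random | adaptive | $N^3$ | $N^3$ |
| At most $k$ readers per seed | fixed | $N^3/k$ | $N^3/k$ |
| At most $k$ readers per seed | adaptive | $N^3/(k\log(N/\rho))$ | $N^3/k$ |
| Any pattern $\mathcal E$ | fixed | $\Psi(\mathcal E)$ | $\Psi(\mathcal E)\log(2N)$ |

### 1.1 Related Works

**Replicability.** Impagliazzo et al. [ILPS22] proved the lower bound for one coin. Hopkins et al. [HIKLY24] related replicable estimation to isoperimetric tilings and established the conjecture of [KVYZ23] up to logarithmic factors. Hopkins, Liu, Ye and Yoshida [HLYY25] proved lower bounds for the signs of one-way marginals and for finite-horizon RL, also with logarithmic losses. Banihashem et al. [BBEGH26] studied the composition of replicable algorithms. These works do not limit which outputs may read a seed.

**Local Randomness.** The closest result is the $N^3$ lower bound in Appendix D of [KVYZ23]. Their definition allows each output to read all the samples. Their proof, however, treats the outputs as independent and reduces to the case where each reads only its own coin. Common samples can make the outputs dependent, so that step needs an additional argument. The case $k=1$ of Theorem 4.2 proves the bound under the full definition.

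Zhang [Zha26] found a locality cost of the same shape as ours for a realizable learner implemented in blocks. That lower bound concerns the block implementation and permits dependent seeds. Our restriction concerns the seeds alone, and we assume no block structure.

**Techniques.** Relating accuracy to a divergence by integration by parts is familiar from fingerprinting arguments in privacy [BSU17]. We combine it with Stein's second-order identity [Ste81, BZ21] and Finner's inequality [Fin92]. The term *read-$k$* comes from [GLSS15]. Our volume argument follows the idea of Besicovitch's cube inequality [Bes52]. The upper bounds use known ingredients: squared-sine rounding in the spirit of [KORW08], correlated sampling [Hol07], and the greedy set cover analysis [Chv79].

**RL with a Generative Model.** Without replicability, the minimax rate for $Q$-estimation is $\widetilde\Theta(N/((1-\gamma)^3\varepsilon^2))$ [AMK13]. Our embedding of coins into an MDP is a variant of those in [AMK13, KVYZ23]. Replicable RL was introduced concurrently in [KVYZ23] and [EHKS23].

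## 2 Setting

### 2.1 Reinforcement Learning Setting

We consider finite MDPs with $N$ state-action pairs, known rewards in $[0,1]$, and discount factor $\gamma$. Write $H=1/(1-\gamma)$. A query to the *generative model* names a pair and returns an independent next state. An estimate $\widehat Q$ is $\varepsilon$-optimal if $\|\widehat Q-Q^\star\|_\infty\le\varepsilon$. A stationary, possibly randomized policy $\pi$ is $\varepsilon$-optimal if $\|V^\pi-V^\star\|_\infty\le\varepsilon$.

The *outputs* of a $Q$-estimator are its entries. The outputs of a policy estimator are its action distributions, one per state.

### 2.2 Replicability

An algorithm has a *sampler* that makes at most $T<\infty$ queries. Each query may depend on earlier answers and on private randomness. The transcript $Z$ records the queries, the answers and the private randomness. Given a seed $r$, the algorithm returns outputs $f_i(Z;r)$. We call $T$ its sample complexity.

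**Definition 2.1 (Replicability; [ILPS22]).** An algorithm is *$\rho$-replicable* if, on every instance, two executions that share $r$ and are otherwise independent agree in all outputs with probability at least $1-\rho$.

In an *unrestricted* algorithm, the sampler and all outputs may read $r$.

**Definition 2.2 (Sharing Pattern).** A *sharing pattern* is a family $\mathcal E$ of sets of outputs that covers every output. An algorithm is *$\mathcal E$-local* if:

1. the seed is a tuple $r=(r_e)_{e\in\mathcal E}$ of independent seeds;
2. output $f_i$ depends only on $Z$ and $r^{(i)}:=(r_e)_{e\ni i}$;
3. the sampler reads no seed.

The algorithm is *read-$k$* if it is $\mathcal E$-local for a pattern whose sets have size at most $k$. Throughout, $1\le k\le N$.

The locally random algorithms of [KVYZ23] are read-$1$. Condition 3 corresponds to their requirement that seeds and samples be independent. Some such condition is necessary, since otherwise the sampler could broadcast seeds through its choice of queries.

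We say that the sampler has a *fixed allocation* if the number of queries to each coin or pair is set in advance. These numbers need not be equal.

**Definition 2.3 (Packing Number).** A *packing* of a pattern $\mathcal E$ on $[N]$ is a vector $y\in[0,1]^N$ with $\sum_{i\in e}y_i\le1$ for all $e\in\mathcal E$. Define
$$\Psi(\mathcal E)=\max_{y\text{ a packing}}\Big(\sum_{i=1}^N y_i^{1/3}\Big)^3 .$$

If all sets have size at most $k$, the packing $y\equiv1/k$ gives $\Psi\ge N^3/k$. In particular, $N^2\le\Psi\le N^3$. If $\mathcal E$ is a partition, then $\Psi=(\sum_e|e|^{2/3})^3$.

### 2.3 The Multiple Coin Problem

Fix $1/2<q-\varepsilon<q<1$ and put
$$\lambda=\frac{q(1-q)}{\varepsilon^2}.$$

**Problem 2.4 ([KVYZ23]).** An instance is a vector $\theta\in[0,1]^N$, and coin $i$ has bias $p_i=q-\varepsilon+\varepsilon\theta_i$. A query flips one coin. A *$\rho$-replicable solver* returns $f\in\{-1,1\}^N$ and satisfies the following for every $\theta$:

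1. it is $\rho$-replicable;
2. for each $i$ with $\theta_i\in\{0,1\}$, it returns $f_i=2\theta_i-1$ with probability at least $9/10$.

Correctness is required only coin by coin, which makes the lower bounds stronger.

## 3 Replicable Coin Estimation with a Fixed Allocation

The omitted proofs for this section are in Appendix B.

### 3.1 Upper Bound on the Sample Complexity

The algorithm greedily partitions the outputs into blocks, each of which can read a common seed. It then rounds the empirical biases of each block jointly.

**Theorem 3.1.** Let $\varepsilon\le1-q$ and $\rho\in(0,1)$. For every pattern $\mathcal E$ whose sets have size at most $k$, there is an $\mathcal E$-local $\rho$-replicable solver with a fixed allocation and
$$T=O\big(\lambda\,\Psi(\mathcal E)(1+\ln k)/\rho^2\big).$$
There is also a read-$k$ solver with a fixed allocation and $T=O(\lambda N^3/(k\rho^2))$.

### 3.2 Lower Bound on the Sample Complexity

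Fix a $\rho$-replicable solver with $\rho\le1/300$. For now it may be unrestricted. Define
$$m_i(\theta;r)=\mathbb E_\theta[f_i\mid r],\qquad \nu_i(\theta;r)=\frac{\mathbb E_\theta[\text{number of flips of coin }i\mid r]}{\lambda}.$$
We call output $i$ *undecided* at $(\theta,r)$ if $|m_i|\le1/2$. Let $U_i$ be the indicator of this event, and let $U=\max_iU_i$. Replicability makes undecided outputs rare, and locality limits how much they can overlap.

**Lemma 3.2.** For every $\theta$ we have $\mathbb E_rU\le3\rho$. If the solver is $\mathcal E$-local, then $\sum_iy_i\,\mathbb E_rU_i\le4\rho$ for every packing $y$.

The next lemma says that accuracy forces many samples to be spent on undecided coins.

**Lemma 3.3.** There is a distribution of $\theta$, independent of $r$, such that for all $w\in[0,\infty)^N$,
$$\Big(\sum_iw_i\Big)^2\le 3\cdot10^4\,\rho\;\mathbb E_{\theta,r}\sum_iw_i^2\,\nu_i\,U_i .$$

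To prove it, we turn the means $m_i$ into a vector field that is locally constant wherever all outputs are decided. Accuracy forces the average divergence of this field to be large. The divergence is supported on a rare event, so its second moment is larger still. Stein's identity bounds that second moment using the *trace of the square* of the Jacobian. This saves the factor $N$ that a pointwise bound on the square of the trace would lose.

**Theorem 3.4.** Let $\rho\le1/300$. Every $\mathcal E$-local $\rho$-replicable solver with a fixed allocation has
$$T=\Omega\big(\lambda\,\Psi(\mathcal E)/\rho^2\big).$$
In particular, a read-$k$ solver with a fixed allocation needs $\Omega(\lambda N^3/(k\rho^2))$ flips.

*Proof.* The $\nu_i$ are now constants, and correctness makes them positive. Take a packing $y$ and set $w_i=\sqrt{y_i/\nu_i}$. Lemmas 3.2 and 3.3 give $(\sum_iw_i)^2\le12\cdot10^4\rho^2$. Since $y_i^{1/3}=w_i^{2/3}\nu_i^{1/3}$, Hölder's inequality yields
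$$\Big(\sum_iy_i^{1/3}\Big)^3\le\Big(\sum_iw_i\Big)^2\sum_i\nu_i\le12\cdot10^4\rho^2\,\frac T\lambda. \qquad\square$$

## 4 Replicable Coin Estimation with Adaptive Sampling

### 4.1 Unrestricted Algorithms

Lemma 3.3 allows the allocation to depend on both the data and the seed. The conjecture of [KVYZ23] is therefore a direct consequence.

**Theorem 4.1.** Let $\rho\le1/300$. Every unrestricted $\rho$-replicable solver has
$$T=\Omega\left(\frac{N^2q(1-q)}{\varepsilon^2\rho^2}\right).$$
Moreover, on some instance its expected number of flips is $\Omega(\lambda N^2/\rho)$.

*Proof.* Take $w\equiv1$ in Lemma 3.3. Since $\sum_i\nu_iU_i\le UT/\lambda$, Lemma 3.2 gives $N^2\le9\cdot10^4\rho^2T/\lambda$. For the second claim, use $U_i\le1$ instead. $\square$

### 4.2 Read-$k$ Algorithms

The proof of Theorem 3.4 needs constant $\nu_i$. To see the difficulty with adaptivity, imagine that each coin is compared with a random threshold drawn from a very narrow window. On a typical instance, few coins lie near their windows, and the sampler can spend its budget on those. The hard instance puts all coins in their windows, and its location depends on the algorithm. We find such an instance by a volume argument.

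**Theorem 4.2.** Let $\rho\le1/300$. Every read-$k$ $\rho$-replicable solver has
$$T=\Omega\left(\frac{\lambda N^3}{k\,\rho^2\,\min\{k,\ln(N/\rho)\}}\right).$$

The average output of an accurate algorithm maps the cube of instances onto a set of large volume. Hence its Jacobian has a large determinant somewhere. Bounding that determinant row by row gives $N^3/k^2$.

To reach $N^3/k$, we average only over seeds for which the relevant outputs are decided. The resulting map changes mainly because the set of admissible seeds changes. We show that its Jacobian is the sum of a matrix of small nuclear norm and a matrix of low rank. The proof is in Appendix C, together with that of the following corollary.

**Corollary 4.3.** Let $\rho\le1/300$. Every $\mathcal E$-local $\rho$-replicable solver has
$$T=\Omega\left(\frac{\lambda\,\Psi(\mathcal E)}{\rho^2\ln^4(N/\rho)}\right).$$

## 5 Replicable $Q$-Function & Policy Estimation

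Block rounding interpolates between the two upper bounds of [KVYZ23].

**Theorem 5.1.** Let $\varepsilon,\rho,\delta\in(0,1)$. There is a read-$k$ $\rho$-replicable algorithm with a fixed allocation that returns an $\varepsilon$-optimal $Q$-function with probability at least $1-\delta$, using
$$O\left(\frac{N^3H^3}{k\,\varepsilon^2\rho^2}\log\frac{2N}{\rho\delta}\right)$$
samples. The same holds for policies with $H^5$ in place of $H^3$.

**Theorem 5.2.** Let $N\ge5$, $\gamma\ge0.9$, $\varepsilon\le H/50$ and $\rho\le1/300$. Suppose a $\rho$-replicable algorithm returns an $\varepsilon$-optimal $Q$-function with probability at least $9/10$ on every MDP with $N$ pairs. Then its sample complexity is

1. $\Omega\big(N^2H^3/(\varepsilon^2\rho^2)\big)$ in all cases;
2. $\Omega\big(N^3H^3/(k\varepsilon^2\rho^2)\big)$ if it is read-$k$ with a fixed allocation;
3. $\Omega\big(N^3H^3/(k\varepsilon^2\rho^2\min\{k,\ln(N/\rho)\})\big)$ if it is read-$k$.

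The same bounds hold for algorithms that return an $\varepsilon$-optimal policy.

The cubic policy lower bound of [KVYZ23] was stated for deterministic algorithms. Part 3 with $k=1$ gives it for all locally random algorithms. Both theorems are proved in Appendix D.

## 6 Conclusion

A seed that reaches $k$ outputs saves a factor of about $k$ in sample complexity, and overlapping many such seeds saves essentially nothing more. Three gaps remain in our results. We do not know whether the logarithm in Theorem 4.2 is necessary, or whether the one in Theorem 3.1 is necessary for irregular patterns. For read-$k$ policy estimation, our bounds match in $N$, $k$, $\varepsilon$ and $\rho$ up to logarithms, but differ by a factor $H^2$.

## A Omitted Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_*$ for the nuclear norm, the sum of the singular values.

**Theorem A.1 (Stein's Identities; [Ste81, BZ21]).** Let $x\sim\mathcal N(0,I_N)$, and let $u:\mathbb R^N\to\mathbb R^N$ be smooth and bounded, with bounded derivatives. Put $S=\langle x,u(x)\rangle-\operatorname{div}u(x)$. Then
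$$\mathbb ES=0,\qquad \mathbb ES^2=\mathbb E\|u\|^2+\mathbb E\sum_{i,j}\partial_ju_i\,\partial_iu_j .$$

**Theorem A.2 ([Fin92]).** Let the seeds $(r_e)_{e\in\mathcal E}$ be independent, let $g_i\ge0$ be a function of $r^{(i)}$, and let $y$ be a packing. With the convention $0^0=1$,
$$\mathbb E\prod_ig_i^{y_i}\le\prod_i(\mathbb Eg_i)^{y_i}.$$

**Lemma A.3.** Suppose all sets in $\mathcal E$ have size at most $k$, and let $g_i$ be a function of $r^{(i)}$ for each $i$.

(a) If $|g_i|\le1$, then $\mathbb E\exp\langle v,g-\mathbb Eg\rangle\le\exp(k\|v\|^2/2)$ for all $v\in\mathbb R^N$. In particular, $\operatorname{Var}\langle v,g\rangle\le k\|v\|^2$.

(b) If $0\le g_i\le1$, then $\mathbb E\exp(\frac1k\sum_ig_i)\le\exp(\frac2k\sum_i\mathbb Eg_i)$.

(c) Every square-integrable $\varphi(r)$ satisfies $\sum_j\operatorname{Var}\mathbb E[\varphi\mid r^{(j)}]\le k\operatorname{Var}\varphi$.

*Proof.* For (a) and (b), use Theorem A.2 with $y\equiv1/k$. In (a), apply it to $e^{kv_i(g_i-\mathbb Eg_i)}$ and use Hoeffding's lemma. In (b), apply it to $e^{g_i}\le1+2g_i$.

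For (c), take the orthogonal Hoeffding decomposition $\varphi=\sum_{\mathcal F\subseteq\mathcal E}\varphi_{\mathcal F}$. The $j$-th variance is the sum of $\mathbb E\varphi_{\mathcal F}^2$ over nonempty $\mathcal F$ all of whose sets contain $j$. Each nonempty $\mathcal F$ is counted for at most $k$ values of $j$. $\square$

**Theorem A.4 (Correlated Sampling; [Hol07]).** For every finite set there is a procedure that takes a distribution $P$ on the set and a seed, and returns a sample from $P$. On inputs $P,P'$ with a common seed, the samples differ with probability at most $2d_{\rm TV}(P,P')$.

**Theorem A.5 ([AMK13, SY94]).** Let $\xi,\delta\in(0,1)$. There is a deterministic estimator that uses $O(H^3\xi^{-2}\log(2N/\delta))$ samples per pair and returns a $\xi$-optimal $Q$-function with probability at least $1-\delta$. A greedy policy for any $\xi$-optimal $Q$-function is $2H\xi$-optimal.

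## B Omitted Details from Section 3

### B.1 The Upper Bound

**Lemma B.1 (Block Rounding).** Let $t$ range over a bounded subset of $\mathbb R^d$. Using one seed, we can round each $t_i$ to $\lfloor t_i\rfloor$ or $\lceil t_i\rceil$ so that the roundings of any $t,t'$ differ with probability at most $\pi\|t-t'\|$.

*Proof.* Let $P_t$ be the product distribution that rounds coordinate $i$ up with probability $\sin^2(\frac\pi2(t_i-\lfloor t_i\rfloor))$. As $t_i$ varies, the square root of the $i$-th marginal moves continuously on a unit sphere at speed $\pi/2$. Hence the inner product $c_i$ of these square roots at $t_i$ and $t_i'$ satisfies $1-c_i^2\le\frac{\pi^2}4(t_i-t_i')^2$. By the standard comparison of total variation with the Hellinger affinity,
$$d_{\rm TV}(P_t,P_{t'})^2\le1-\prod_ic_i^2\le\sum_i(1-c_i^2)\le\frac{\pi^2}4\|t-t'\|^2 .$$
Now apply Theorem A.4. $\square$

*Proof of Theorem 3.1.* Suppose $[N]$ is partitioned into blocks $B$, each contained in a set of $\mathcal E$. Put $\Lambda=\sum_B|B|^{2/3}$. Flip every coin of $B$ exactly
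$$n_B=\left\lceil400\,\lambda\Lambda^2|B|^{-1/3}/\rho^2\right\rceil$$
times. Since $\varepsilon\le1-q$ implies $\lambda\ge1$, the total is $O(\lambda\Lambda^3/\rho^2)$. Moreover,
$$\sum_B\sqrt{\lambda|B|/n_B}\le\rho/20. \tag{1}$$

Let $\widehat\theta_i$ be the unbiased empirical estimate of $\theta_i$. Since $p_i(1-p_i)\le2q(1-q)$, its variance is at most $2\lambda/n_B$. Let $t_i$ be $3\widehat\theta_i-1$ clipped to $[0,1]$. Round each block by Lemma B.1, using a seed that all its members read. Report $-1$ for $0$ and $+1$ for $1$.

Across two executions, $\mathbb E\|t_B-t_B'\|^2\le36\lambda|B|/n_B$. By (1), the outputs differ with probability at most $6\pi\rho/20\le\rho$. A coin with $\theta_i\in\{0,1\}$ is misreported only if $|\widehat\theta_i-\theta_i|>1/3$. By Chebyshev's inequality and (1), this happens for some coin with probability at most $\sum_B18\lambda|B|/n_B\le18\rho^2/400<1/10$.

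For the second claim, use $\lceil N/k\rceil\le2N/k$ blocks of size at most $k$. Then $\Lambda^3\le8N^3/k$.

For a given pattern, repeatedly choose a set of $\mathcal E$ with the most uncovered elements, and make those elements a block. Write $B(i)$ for the block of $i$. List the elements of any $e\in\mathcal E$ in the order in which they are covered. When the $j$-th from last is covered, $e$ has at least $j$ uncovered elements, so the chosen block has size at least $j$. Thus $\sum_{i\in e}1/|B(i)|\le1+\ln k$. It follows that $y_i=1/((1+\ln k)|B(i)|)$ is a packing, which gives $\Lambda^3\le(1+\ln k)\Psi(\mathcal E)$. $\square$

### B.2 Undecided Outputs

*Proof of Lemma 3.2.* Given $r$, the two executions are independent. They disagree in output $i$ with probability $(1-m_i^2)/2$, which is at least $3/8$ when $U_i=1$. Hence $\mathbb E_rU\le8\rho/3\le3\rho$.

For an $\mathcal E$-local solver, the law of $Z$ does not depend on $r$. Therefore $m_i$ and $U_i$ depend on $r$ only through $r^{(i)}$. By Theorem A.2,
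$$1-3\rho\le\mathbb E\prod_i(1-U_i)^{y_i}\le\prod_i(1-\mathbb EU_i)^{y_i}\le\exp\Big(-\sum_iy_i\mathbb EU_i\Big).$$
Finally, $-\ln(1-3\rho)\le4\rho$. $\square$

The next lemma is the information inequality for an adaptive sampler.

**Lemma B.2.** For fixed $r$, each $m_i$ is a polynomial in $\theta$, with derivatives bounded on $[0,1]^N$ uniformly in $r$. At each $(\theta,r)$ we can write
$$\frac{\partial m_i}{\partial\theta_j}=\sqrt{\nu_j}\,a_{ij},\qquad\text{where}\quad\sum_ja_{ij}^2\le1 .$$

*Proof.* Integrate out the private randomness. Then $m_i$ is a finite sum over sequences of at most $T$ queries and answers. Each term is a product of factors $p_j$ and $1-p_j$, times a coefficient in $[-1,1]$ that does not depend on $p$. This proves the first claim.

Let $I_t$ be the coin flipped at time $t$ and $X_t$ its outcome. Differentiating the sum gives $\partial m_i/\partial p_j=\mathbb E[f_iL_j\mid r]$, where
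$$L_j=\sum_t\mathbf 1\{I_t=j\}\frac{X_t-p_j}{p_j(1-p_j)} .$$
The summands are martingale differences, and only one coin is flipped at a time. Hence, given $r$, the $L_j$ are orthogonal and
$$\mathbb E[L_j^2\mid r]=\frac{\lambda\nu_j}{p_j(1-p_j)}\le\frac{\nu_j}{\varepsilon^2}.$$
The claim follows from Bessel's inequality, since $f_i^2=1$ and $\partial/\partial\theta_j=\varepsilon\,\partial/\partial p_j$. If $\nu_j=0$, the derivative vanishes and we take $a_{ij}=0$. $\square$

Fix a smooth, odd, nondecreasing function $\psi$ with $\psi=1$ on $[1/6,\infty)$ and $\psi'\le7$. Define
$$h_i(\theta;r)=\psi(m_i(\theta;r)),\qquad F(\theta)=\mathbb E_r\,h(\theta;r).$$
The gradient of $h_i$ vanishes when $|m_i|\ge1/6$. In particular,
$$\Big|\frac{\partial h_i}{\partial\theta_j}\Big|\le7\,U_i\sqrt{\nu_j}\,|a_{ij}| . \tag{2}$$

If $\theta_i=1$, correctness gives $\mathbb E_r(1-m_i)\le1/5$. Also, $1-\psi(t)\le\frac{12}5(1-t)$ on $[-1,1]$. Together with the symmetric argument for $\theta_i=0$, this shows that
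$$F_i\ge\tfrac12\ \text{ when }\theta_i=1,\qquad F_i\le-\tfrac12\ \text{ when }\theta_i=0. \tag{3}$$

### B.3 Proof of Lemma 3.3

Fix a smooth nondecreasing $\vartheta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-1/2]$, equals $1$ on $[1/2,\infty)$, and has $\vartheta'\le2$. Draw $x\sim\mathcal N(0,I_N)$ independently of $r$, and set $\theta_i=\vartheta(x_i)$. Write
$$u_i(x;r)=w_ih_i(\theta(x);r),\qquad W=\sum_iw_i,\qquad K=\mathbb E\sum_iw_i^2\nu_iU_i .$$
For each $r$, Theorem A.1 applies to $u$. Let $S=\langle x,u\rangle-\operatorname{div}u$.

**The mean divergence is large.** By (3) and $|F_i|\le1$,
$$\mathbb E[x_iF_i]\ge\tfrac12\mathbb E\big[|x_i|\mathbf 1_{|x_i|\ge1/2}\big]-\mathbb E\big[|x_i|\mathbf 1_{|x_i|<1/2}\big]=\sqrt{2/\pi}\,\big(\tfrac32e^{-1/8}-1\big)>\tfrac14 .$$
Since $\mathbb ES=0$, we obtain $\mathbb E\operatorname{div}u\ge W/4$.

**The second moment is controlled.** Put $b_{ij}=w_iU_i\sqrt{\nu_i}\,|a_{ij}|$. By (2) and the chain rule,
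$$|\partial_ju_i\,\partial_iu_j|\le14^2\,w_iw_jU_iU_j\sqrt{\nu_i\nu_j}\,|a_{ij}a_{ji}|=196\,b_{ij}b_{ji}.$$
Moreover, $\sum_{i,j}b_{ij}b_{ji}\le\sum_{i,j}b_{ij}^2\le\sum_iw_i^2\nu_iU_i$. Since $\|u\|\le W$, Theorem A.1 gives $\mathbb ES^2\le W^2+196K$.

**The divergence is supported on a rare event.** By (2), $\operatorname{div}u=0$ when $U=0$. Lemma 3.2 gives $\mathbb E[U\mid x]\le3\rho$ for every $x$. Using $\mathbb E|x_i|\le1$ and Cauchy–Schwarz,
$$\frac W4\le\mathbb E[U\langle x,u\rangle]-\mathbb E[US]\le3\rho W+\sqrt{3\rho}\,\big(W+14\sqrt K\big).$$
As $3\rho\le1/100$, this implies $0.14\,W\le14\sqrt{3\rho K}$. Squaring gives $W^2\le3\cdot10^4\rho K$. $\square$

## C Omitted Details from Section 4

Fix a read-$k$ solver, and keep the notation $h$ and $F$ from Appendix B.2. All expectations in this appendix are over $r$.

The sampler reads no seed, so $\nu_j$ depends only on $\theta$. Put $\bar\nu_j=\nu_j+T/(\lambda N)>0$, so that $\sum_j\bar\nu_j\le2T/\lambda$. For a function $\varphi$ of $\theta$, define the *normalized gradient*
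$$\widetilde\nabla\varphi=\big(\partial_j\varphi/\sqrt{\bar\nu_j}\big)_{j\le N}.$$
For a map $G$, let $\widetilde DG$ be the matrix with rows $\widetilde\nabla G_i$. Lemma B.2, inequality (2), and Lemma 3.2 with $y\equiv1/k$ give
$$\|\widetilde\nabla m_i\|\le1,\qquad\sum_i\mathbb E\|\widetilde\nabla h_i\|\le28k\rho. \tag{4}$$

### C.1 A Volume Argument

**Lemma C.1.** Let $G:[0,1]^N\to\mathbb R^N$ be Lipschitz, with $G_i\ge1/4$ when $\theta_i=1$ and $G_i\le-1/4$ when $\theta_i=0$. If $|\det\widetilde DG|^{1/N}\le\kappa$ almost everywhere, then $T\ge\lambda N/(8\kappa^2)$.

*Proof.* By the Poincaré–Miranda theorem, the image of $G$ contains $[-1/4,1/4]^N$. The area formula and the AM–GM inequality give
$$2^{-N}\le\int|\det DG|\,d\theta=\int|\det\widetilde DG|\prod_j\sqrt{\bar\nu_j}\,d\theta\le\kappa^N\Big(\frac{2T}{\lambda N}\Big)^{N/2}.\qquad\square$$

### C.2 Proof of Theorem 4.2

By (3), Lemma C.1 applies to $F$. Hadamard's inequality, AM–GM and (4) give $|\det\widetilde DF|^{1/N}\le28k\rho/N$. Hence $T=\Omega(\lambda N^3/(k^2\rho^2))$.

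Set $\ell=\ln(N/\rho)>1$. It remains to construct a map $G$ to which Lemma C.1 applies with $\kappa=O(\rho\sqrt{k\ell}/N)$.

**Step 1: outputs that know too much.** One output may read enough seeds to predict many others. To measure this, define
$$d^j=\mathbb E[h\mid r^{(j)}]-F\in[-2,2]^N,\qquad V_j(\theta)=\mathbb E\|d^j\|^2 .$$
Applying Lemma A.3(c) to each $h_i$ gives $\sum_jV_j\le kN$. Call $j$ *heavy* at $\theta$ if $V_j>k\ell$. At most $N/\ell$ indices are heavy at any $\theta$.

The functions $V_j$ vary slowly. By (4),
$$\|\widetilde\nabla V_j\|\le4\sum_i\mathbb E\|\widetilde\nabla d^j_i\|\le8\sum_i\mathbb E\|\widetilde\nabla h_i\|\le224k\rho\le k. \tag{5}$$

**Step 2: reweighting the seeds.** Fix a smooth nondecreasing $\phi$ that equals $0$ on $(-\infty,1/3]$, equals $1$ on $[1/2,\infty)$, and has $\phi'\le7$. Define
$$s_j=|m_j|+\frac{V_j}{6k\ell},\qquad\chi=\phi\big(\min_js_j\big),\qquad z=\mathbb E\chi,\qquad G=\frac{\mathbb E[\chi h]}z .$$
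If $U=0$, then $\chi=1$. Hence $z\ge1-3\rho\ge0.99$, and $G$ is Lipschitz. Also,
$$|G_i-F_i|=\frac{|\mathbb E[(\chi-1)(h_i-F_i)]|}z\le\frac{6\rho}z<\frac14 .$$
By (3), $G$ satisfies the boundary conditions of Lemma C.1. For a unit vector $v$, Lemma A.3(a) gives $|\mathbb E[\chi\langle v,h-F\rangle]|\le\sqrt k$. Therefore
$$\|G-F\|\le\sqrt k/z. \tag{6}$$

By the theorems of Rademacher and Fubini, for almost every $\theta$, all the $s_j$ and their minimum are differentiable at $\theta$ for almost every $r$. Fix such a $\theta$. The Lipschitz constants are uniform in $r$, so we may differentiate under the expectation. This gives
$$\widetilde DG=A+B,\qquad A=\frac1z\,\mathbb E\big[\chi\,\widetilde Dh\big],\qquad B=\frac1z\,\mathbb E\big[(h-G)(\widetilde\nabla\chi)^{\top}\big].$$

**Step 3: $A$ has low rank.** If $\chi>0$, then $s_j>1/3$ for all $j$. If in addition $j$ is not heavy, then $|m_j|>1/6$, so $\widetilde\nabla h_j=0$. Thus only heavy rows of $A$ can be nonzero. The nuclear norm is at most the sum of the row norms, so (4) yields
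$$\operatorname{rank}A\le N/\ell,\qquad\|A\|_*\le29k\rho. \tag{7}$$

**Step 4: $B$ has small nuclear norm.** Choose an orthogonal matrix $O$ with $\|B\|_*=\operatorname{tr}(O^\top B)$. It does not depend on $r$. Put
$$v^j=O\,\widetilde\nabla s_j,\qquad J=\{j:V_j\le3k\ell\}.$$
The vector $v^j$ is a function of $r^{(j)}$, and $\|v^j\|\le2$ by (4) and (5).

Let $j$ minimize $s_j$. The nonnegative function $s_j-\min_is_i$ vanishes at $\theta$, so its gradient vanishes there. Hence $\widetilde\nabla\chi=\phi'(s_j)\widetilde\nabla s_j$. If this is nonzero, then $s_j\le1/2$, which implies $U=1$ and $j\in J$. Consequently $B=0$ if $J$ is empty, and otherwise
$$\|B\|_*\le\frac7z\;\mathbb E\Big[U\max_{j\in J}|\langle h-G,v^j\rangle|\Big]. \tag{8}$$

Write $Y_j=\langle h-\mathbb E[h\mid r^{(j)}],v^j\rangle$. By (6),
$$|\langle h-G,v^j\rangle|\le|Y_j|+2\|d^j\|+3\sqrt k. \tag{9}$$

After conditioning on $r^{(j)}$, the vector $v^j$ is fixed, and each remaining seed is read by at most $k$ of the $h_i$. Lemma A.3(a) and a Chernoff bound give
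$$\Pr(|Y_j|>t)\le2e^{-t^2/(8k)} .$$

Next, $d_i^j$ depends only on the seeds read by both $i$ and $j$. We may therefore apply Lemma A.3(b) to $g_i=(d_i^j)^2/4$. For $j\in J$, it gives $\mathbb E\exp(\|d^j\|^2/(4k))\le\exp(V_j/(2k))\le e^{3\ell/2}$. Hence
$$\Pr(2\|d^j\|>t)\le e^{3\ell/2-t^2/(16k)} .$$

Let $M=\max_{j\in J}\max\{|Y_j|,2\|d^j\|\}$. A union bound gives $\Pr(M>t)\le3Ne^{3\ell/2-t^2/(16k)}$. Take $t_0=8\sqrt{k\ell}$. Since $Ne^{-\ell}=\rho$,
$$\mathbb E[UM]\le3\rho\,t_0+\int_{t_0}^\infty\Pr(M>t)\,dt\le24\rho\sqrt{k\ell}+3Ne^{-5\ell/2}\sqrt{k/\ell}\le27\rho\sqrt{k\ell}.$$
Substituting into (8) and (9),
$$\|B\|_*\le\frac7z\big(54\rho\sqrt{k\ell}+9\rho\sqrt k\big)\le R:=450\rho\sqrt{k\ell}.$$

**Step 5: the determinant.** Let $\sigma_1\ge\dots\ge\sigma_N$ be the singular values of $A+B$, and let $a=\operatorname{rank}A$. Weyl's inequality gives $\sigma_{a+i}\le\sigma_i(B)$, so $\sum_{i>a}\sigma_i\le R$. By (7), we also have $\sum_i\sigma_i\le29k\rho+R\le2\sqrt kR$. Thus the $N$ numbers
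$$\sigma_1/\sqrt k,\ \dots,\ \sigma_a/\sqrt k,\ \sigma_{a+1},\ \dots,\ \sigma_N$$
have sum at most $3R$. By AM–GM, together with $a\le N/\ell$ and $k\le e^\ell$,
$$|\det\widetilde DG|^{1/N}\le k^{a/(2N)}\,\frac{3R}N\le\frac{3\sqrt e\,R}N .$$
Lemma C.1 now gives $T=\Omega(\lambda N^3/(k\ell\rho^2))$. $\square$

### C.3 Proof of Corollary 4.3

Let $y$ be a packing that attains $\Psi$. The indices with $y_i<1/(8N)$ contribute at most $N^{2/3}/2\le\Psi^{1/3}/2$ to $\sum_iy_i^{1/3}$. The others lie in $O(\ln(2N))$ dyadic classes. Hence some class $I=\{i:t/2<y_i\le t\}$ satisfies
$$|I|^3t=\Omega\big(\Psi/\ln^3(2N)\big).$$
Since $y$ is a packing, each seed is read by at most $2/t$ members of $I$.

Fix the coins outside $I$ at bias $q$, simulate them with the sampler's private randomness, and discard their outputs. This gives a read-$k$ solver for $|I|$ coins with $k\le2/t$. Theorem 4.2 completes the proof. $\square$

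## D Omitted Details from Section 5

*Proof of Theorem 5.1.* Apply Theorem A.5 with accuracy $\xi=\varepsilon\rho\sqrt k/(60N)$ and failure probability $\min\{\delta,\rho/4\}$. Clip the estimate $\widehat Q$ to $[0,H]$. Partition the pairs into at most $2N/k$ blocks of size at most $k$. Round $2\widehat Q/\varepsilon$ by Lemma B.1, with one seed per block, and multiply by $\varepsilon/2$.

If the estimate succeeds, the final error is at most $\xi+\varepsilon/2\le\varepsilon$. Both executions succeed with probability at least $1-\rho/2$. Given such estimates, their roundings differ with probability at most
$$\frac{2N}k\cdot\pi\sqrt k\cdot\frac{4\xi}\varepsilon\le\frac\rho2 .$$
The sample bound follows from the value of $\xi$.

For policies, run this algorithm with accuracy $\varepsilon/(2H)$ and act greedily, breaking ties in a fixed order. Each block meets at most $k$ states, so the policy estimator is read-$k$. $\square$

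*Proof of Theorem 5.2.* Take $n=\lfloor(N-2)/3\rfloor$ coins, with $q=\gamma$ and gap $\varepsilon_0=50\varepsilon/H^2\le1-\gamma$. Then $q-\varepsilon_0\ge0.8$, and
$$\frac{q(1-q)}{\varepsilon_0^2}=\Omega(H^3/\varepsilon^2).$$

Let $v(p)=1/(1-\gamma p)$. On $[q-\varepsilon_0,q]$ we have $1-\gamma p\le3/H$, so $v'(p)\ge H^2/10$. Hence $v(q)-v(q-\varepsilon_0)\ge5\varepsilon$. Let $\bar v\in[0,H]$ be the midpoint of these two values.

Build an MDP with the following states.

- An absorbing *sink* has reward $0$.
- An absorbing *reference state* has reward $\bar v/H$, and hence value $\bar v$.
- For each $i\le n$, a *coin state* has one action with reward $1$. It returns to itself with probability $p_i$ and otherwise moves to the sink. Its value is $v(p_i)$.
- For each $i\le n$, a *decision state* has two actions with reward $0$. One moves to coin state $i$, and the other moves to the reference state.

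There are $3n+2$ pairs. Add absorbing states to reach $N$. Each query to this MDP can be answered with at most one coin flip.

Given a $Q$-estimator, report $f_i=1$ exactly when its estimate at coin state $i$ exceeds $\bar v$. If $\theta_i\in\{0,1\}$, then $v(p_i)$ is at distance at least $5\varepsilon/2$ from $\bar v$. So an $\varepsilon$-optimal estimate gives the correct sign.

Given a policy estimator, report $f_i=1$ exactly when decision state $i$ moves to its coin state with probability greater than $1/2$. If $\theta_i\in\{0,1\}$, the wrong action loses at least $5\gamma\varepsilon/2\ge9\varepsilon/4$. An $\varepsilon$-optimal policy therefore takes it with probability at most $4/9$, and the sign is again correct.

In both cases each $f_i$ is a function of one output of the RL algorithm, and distinct coins use distinct outputs. The reduction therefore preserves replicability, the read-$k$ property, and fixed allocations. The three bounds follow from Theorems 4.1, 3.4 and 4.2, respectively. $\square$
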